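# A one-step proof of local uniformity for intrinsic dimensionality estimators

Claude

*Autonomous unpublished manuscript*

**Abstract** Several estimators of the intrinsic dimensionality (id) of a dataset treat the neighbors of a point as a uniform sample from a ball. Rozza et al. (2012) justify this by a theorem: a smooth density, restricted to a shrinking ball and rescaled, converges uniformly to the uniform density. We prove their theorem by a single averaging step. The ratio between the uniform density and the rescaled one is an average of ratios of nearby density values, so the normalizing constant needs no separate estimate. The proof assumes only continuity and positivity at the center, and these conditions are also necessary. As an application, we prove a corrected form of the consistency corollary of the same paper.

**Keywords** Intrinsic dimensionality estimation · Local uniformity · Nearest neighbors

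## 1 Introduction

High dimensional data are often governed by a small number $d$ of parameters, called their intrinsic dimensionality (id), and most dimensionality reduction methods need this number as an input. In the usual model, points are drawn from $\Re^d$ according to an unknown probability density function (pdf) $f$, and are observed through a locally isometric embedding $\psi:\Re^d\to\Re^D$.

For a uniform sample from a ball, the law of the normalized distances from the center depends on $d$ alone, and can therefore be used to estimate it. Unfortunately, $f$ is rarely uniform. Theorem 1 of Rozza et al. (2012), on which their MiND and IDEA estimators rest, shows that the non-uniformity vanishes in small neighborhoods.

The proofs of this theorem that we know first bound, approximate or evaluate a normalizing constant, and then divide by it. Here we turn the fraction upside down. It then becomes a single average, and it suffices to know that an average of numbers in an interval lies in that interval.

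The paper proceeds as follows: Sect. 2 reviews the known arguments; Sect. 3 gives the proof and compares it with them; Sect. 4, on which the proof does not depend, applies the result to nearest neighbor statistics; Sect. 5 concludes.

## 2 Related works

The theorem first appeared in Lombardi et al. (2011). It is proved in Sect. 3.1 of Rozza et al. (2012), and is quoted without proof in Ceruti et al. (2012) as the basis of the DANCo estimator. Rozza et al. subtract the two densities, pass to a common denominator, note that this denominator has a finite positive limit, and bound both terms of the numerator by the extreme values of $f$.

Two shorter proofs can be assembled from textbook facts, and we regard both as known. The first takes the limits of numerator and denominator separately, and then applies a quotient rule for uniform limits. The second evaluates the denominator by the mean value theorem for integrals.

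Other works address finer questions. Penrose and Yukich (2013) prove limit theorems for local statistics on manifolds, which Ong et al. (2026) apply to an id estimator based on distance ratios. Dutta et al. (2026) expand the probability of a small ball to correct the bias of maximum likelihood estimators.

The idea closest to ours comes from Hilbert's projective metric (Birkhoff 1957), which compares positive functions through ratios that ignore normalization. In particular, the density of one probability measure with respect to another is bounded by the exponential of their Hilbert distance (see Cohen and Fausti 2023, after their Eq. (17)). Our averaging step is an instance of this known inequality. Writing the reciprocal of a density as an integral of ratios is also a familiar device, used to recover a joint law from its conditionals (Robert and Casella 2004). We claim neither idea as new; our contribution is to observe that they reduce the theorem to one step.

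## 3 The local uniformity theorem

In Sect. 3.1 we state and prove the theorem; in Sect. 3.2 we identify the steps of the known proofs that have been removed.

### 3.1 Theoretical results

Let $\mathcal B$ be the closed unit ball of $\Re^d$, $V$ its volume, $\chi_{\mathcal B}$ its indicator function, and $u=\chi_{\mathcal B}/V$ the uniform pdf on it. Place the point under study at the origin, and let $f$ be a pdf that is continuous and positive there. For $\epsilon>0$, define

$$
f_\epsilon(z)=\frac{f(\epsilon z)\,\chi_{\mathcal B}(z)}{\int_{\mathcal B}f(\epsilon t)\,dt}. \tag{1}
$$

The denominator is finite because $f$ is integrable, and nonzero because $f>0$ near the origin. Hence $f_\epsilon$ is always a pdf, and its support is $\mathcal B$ whenever $f>0$ on $\epsilon\mathcal B$.

In the special case where $f$ is constant on $\epsilon\mathcal B$, the ratio of any two of its values there is one, and $f_\epsilon=u$. In the general case these ratios are close to one, and this is enough.

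**Theorem 1** *Let $f$ be a pdf on $\Re^d$ that is continuous at $\mathbf 0$, with $f(\mathbf 0)>0$. For every $\lambda>1$ there is $\epsilon_\lambda>0$ such that*

$$
\lambda^{-1}u\;\le\; f_\epsilon\;\le\;\lambda u \qquad\text{on }\Re^d,\text{ for all }0<\epsilon\le\epsilon_\lambda. \tag{2}
$$

*In particular, these $f_\epsilon$ have support $\mathcal B$ and satisfy $\|f_\epsilon-u\|_{\sup}\le(\lambda-1)/V$, so that $f_{\epsilon_i}\to u$ uniformly whenever $\epsilon_i\to0^+$.*

*Proof* Since $f(y)/f(x)\to1$ as $x,y\to\mathbf 0$, there is a ball $\epsilon_\lambda\mathcal B$ on which $f$ is positive and all these ratios lie in $[\lambda^{-1},\lambda]$. For $\epsilon\le\epsilon_\lambda$ and $z\in\mathcal B$, Eq. (1) reads

$$
\frac{u(z)}{f_\epsilon(z)}=\frac1V\int_{\mathcal B}\frac{f(\epsilon t)}{f(\epsilon z)}\,dt ,
$$

which is an average of such ratios and so lies in $[\lambda^{-1},\lambda]$ too. Outside $\mathcal B$, both $u$ and $f_\epsilon$ vanish. □

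Theorem 1 contains the statement of Rozza et al. (2012), who assume that $f$ is smooth. If $f$ is positive everywhere, the support is $\mathcal B$ for every $\epsilon$. If $f$ may vanish on an open set, this can only be asserted for small $\epsilon$, in their statement as in ours. The proof is unchanged for the open ball.

Notice that the hypotheses cannot be weakened. Suppose that $f_{\epsilon_i}$ is defined and converges uniformly to $u$ along some sequence $\epsilon_i\to0^+$. Then $f(\mathbf 0)>0$, and $f(\epsilon_i z)/f(\mathbf 0)=f_{\epsilon_i}(z)/f_{\epsilon_i}(\mathbf 0)\to1$ uniformly on $\mathcal B$, so $f$ is continuous at $\mathbf 0$.

The proof also gives a rate. If $\log f$ is $L$-Lipschitz, all ratios on $\epsilon\mathcal B$ are at most $e^{2L\epsilon}$, and therefore $\|f_\epsilon-u\|_{\sup}\le(e^{2L\epsilon}-1)/V$. This bound is the same at every center, however small the density is there.

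### 3.2 Comparison with the known proofs

All the proofs recalled in Sect. 2 use the continuity of $f$ at the origin and the monotonicity of the integral. Table 1 lists what each needs in addition.

**Table 1** Steps required beyond continuity at the origin and one integrated inequality

| Proof | Additional steps |
|---|---|
| Rozza et al. (2012) | Common denominator; limit of that denominator; comparison of two terms through the extrema of $f$ |
| Separate limits | Limit of the normalizing constant; quotient rule for uniform limits |
| Mean value theorem | Continuity on a whole ball; extreme and intermediate value theorems, to find a point where $f$ equals its average |
| Sect. 3.1 | None |

The theorem is elementary, so the saving over the two textbook arguments is necessarily modest. The mean value proof is the nearest in length, but it relies on the average being attained, which is unnecessary and can fail under our hypotheses.

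## 4 Considerations about nearest neighbor statistics

In this section we apply Eq. (2) to the statistics behind MiND and IDEA. Let $f$ be as in Theorem 1, let $z_1,z_2,\dots$ be independent with pdf $f$, and let $R_1<\dots<R_N$ be the ordered norms of the first $N$ points. If the center is itself a sample point, we condition on it and leave it out. For $k<N$ the two statistics are

$$
\rho=\frac{R_1}{R_{k+1}},\qquad \hat m=\frac1k\sum_{i=1}^k\frac{R_i}{R_{k+1}} .
$$

We first recall a standard conditioning fact (see, e.g., Dutta et al. 2026, Sect. 2.2). The $k$ nearest points $x_1,\dots,x_k$, listed in sampling order, and the next nearest point $y$ have joint pdf

$$
N\binom{N-1}{k}\,f(y)\,P\big(\|z_1\|>\|y\|\big)^{N-k-1}\prod_{i=1}^k f(x_i)\,\mathbf 1\{\|x_i\|<\|y\|\}.
$$

Thus, given $R_{k+1}=\epsilon$, the points $x_i/\epsilon$ are independent with pdf $f_\epsilon$. For $\epsilon\le\epsilon_\lambda$, Eq. (2) places their joint pdf within a factor $\lambda^k$ of the uniform one. The conditional pdf of $\rho$ is then within the same factor of $kd\,r^{d-1}(1-r^d)^{k-1}$, the pdf of the smallest norm of $k$ uniform points, which MiND uses.

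IDEA relies instead on the convergence of $\hat m$ to $m=\int\|z\|u(z)\,dz=d/(d+1)$. Write $\hat m_j$ for the statistic computed with parameters $k_j,N_j$, where

$$
k_j\to\infty,\qquad k_j/N_j\to0. \tag{3}
$$

Corollary 1 of Rozza et al. (2012) asserts almost sure convergence under Eq. (3) alone. A further condition is needed, as is known for the closely related Hill estimator (Deheuvels et al. 1988).

**Corollary 1** *Under Eq. (3), $\hat m_j\to m$ in probability. The convergence is almost sure if also $k_j/\log j\to\infty$. However, there are sequences satisfying Eq. (3) for which, almost surely, $\hat m_j$ does not converge to $m$.*

*Proof* We use the inequality of Hoeffding (1963): the mean of $n$ independent $[0,1]$-valued variables exceeds its expectation by at least $s>0$ with probability at most $e^{-2ns^2}$, and the same bound holds for deviations below.

Fix $\eta>0$, and put $\lambda=1+\eta$ and $p=P(\|z_1\|\le\epsilon_\lambda)>0$. Given $R_{k+1}=\epsilon\le\epsilon_\lambda$, the statistic $\hat m$ is a mean of $k$ independent $[0,1]$-valued variables, whose expectation is within $\eta$ of $m$ by Eq. (2). Moreover, $R_{k+1}>\epsilon_\lambda$ means that at most $k$ of the $N$ points fall in $\epsilon_\lambda\mathcal B$. Hence, for $k/N\le p/2$,

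$$
P\big(|\hat m-m|>2\eta\big)\le 2e^{-2k\eta^2}+e^{-Np^2/2}.
$$

This bound tends to zero under Eq. (3), and is summable in $j$ if $k_j/\log j\to\infty$. The first two claims follow, the second by the Borel–Cantelli lemma.

For the last claim take $N_j=(j!)^3$ and $k_j=\lceil\sqrt{\log j}\,\rceil$, for $j\ge2$. Let $\tilde m_j$ be the statistic computed with $k_j$ neighbors from the block $\{z_i: N_{j-1}<i\le N_j\}$ alone, where $N_1=1$. The $\tilde m_j$ are independent. By symmetry, the probability that one of the $k_j+1$ nearest among the first $N_j$ points lies outside this block is at most $(k_j+1)/j^3$. This is summable, so almost surely $\hat m_j=\tilde m_j$ for all large $j$.

Now take $\lambda=2$. For large $j$, the $(k_j+1)$th smallest norm in the block is at most $\epsilon_\lambda$ with probability at least $1/2$. Given any such value, the rescaled neighbors independently have norm at most $1/4$ with probability at least $4^{-d}/2$. Therefore, for large $j$,

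$$
P\big(\tilde m_j\le\tfrac14\big)\ge\tfrac12\big(4^{-d}/2\big)^{k_j}\ge 1/j .
$$

By the second Borel–Cantelli lemma, almost surely $\hat m_j\le1/4$ infinitely often, whereas $m\ge1/2$. □

The Appendix shows that Corollary 1 also holds when distances are measured in $\Re^D$.

## 5 Conclusions and future works

We have proved the local uniformity theorem of Rozza et al. (2012), under necessary and sufficient hypotheses, by writing $u/f_\epsilon$ as an average of ratios close to one. The resulting multiplicative bound passes directly to joint laws and expectations of neighbor distances.

Our results concern one center at a time. Since the Lipschitz bound of Sect. 3.1 does not depend on the center, a natural next step is to use it for finite sample bounds on estimators that average over the whole dataset.

## Appendix: Distances in the embedding space

Let $\psi$ be a smooth locally isometric embedding with $\psi(\mathbf 0)=\mathbf 0$, and let $R_i'$ be the ordered values of $\|\psi(z_1)\|,\dots,\|\psi(z_N)\|$. Fix $\lambda>1$. Since the differential of $\psi$ at $\mathbf 0$ preserves norms, there is $\delta>0$ such that $\|\psi(z)\|/\|z\|\in[\lambda^{-1},\lambda]$ for $0<\|z\|\le\delta$. Since $\psi$ is a homeomorphism onto its image, there is $c>0$ such that $\|\psi(z)\|\ge c$ for $\|z\|>\delta$.

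Suppose that $R_{k+1}\le\min(\delta,c)$, and let $i\le k+1$. Points with $\|z\|\le R_i$ have $\|\psi(z)\|\le\lambda R_i$, and points with $\|z\|\ge R_i$ have $\|\psi(z)\|\ge R_i/\lambda$. Hence $R_i/\lambda\le R_i'\le\lambda R_i$, and the two versions of $\hat m$ differ by a factor of at most $\lambda^2$.

Under Eq. (3), the strong law of large numbers gives $R_{k_j+1}\to0$ almost surely, because every ball around $\mathbf 0$ has positive probability. The ratio of the two versions of $\hat m_j$ thus tends to one almost surely, and all three claims of Corollary 1 carry over.
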